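\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bH}{\mathbb H}
\newcommand{\bV}{\mathbb V}
\newcommand{\bX}{\mathbb X}
\newcommand{\bN}{\mathbf N}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bp}{\mathbf p}
\newcommand{\bi}{\mathbf i}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
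\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf Stochastic Parabolic Linear Quadratic Control: the Minimal Dimension of a Finite Transposition Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small a finite transposition space can be if it has to approximate, within $\eps=e^{-L}$, the solutions of all linear quadratic control problems for a stochastic heat equation on a bounded domain of $\R^\ell$. The coefficients are deterministic, time independent, uniformly bounded operators satisfying the standard positivity conditions, and the Brownian motion is scalar. For $\ell\ge2$, we prove that the minimal dimension $d(\eps)$ satisfies
\[
\log d(\eps)=\frac{4L}{\log L}\big(\log\log L-\log\log\log L+O(1)\big).
\]
For $\ell=1$, we determine $\log d(\eps)$ asymptotically up to a factor $2$. In particular, $d(\eps)=\eps^{-o(1)}$, whereas the usual spaces of polynomials in Brownian increments need a dimension larger than every power of $1/\eps$. We first construct explicit spaces of the above size. Then we give a finite transposition method which attains their accuracy. Finally, we prove the lower bound, which already holds for uncontrolled equations with noise $c(x)y\,dW$, $|c|\le1$.
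\end{abstract}

\section{Introduction}

This paper is concerned with the size of the trial spaces in the finite transposition method. The method was introduced by \citet{WZ11} for backward stochastic differential equations, and was carried over to stochastic distributed parameter control systems by \citet{LWWZ21}. It is a Galerkin method in the Hilbert space of adapted processes. It starts from a finite dimensional subspace, the \emph{finite transposition space}, which is chosen independently of the coefficients. \citet{LWWZ21} take the space $\bH_{N,M}$ of step processes on $N$ equal time intervals whose values are polynomials of degree at most $M$ in the past Brownian increments, and they note that other choices are possible. It is natural to ask for the best choice, that is, for the Kolmogorov widths of the set of processes to be computed. For linear quadratic control problems (SLQ problems for short) for stochastic heat equations, there are three obstacles:
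\begin{itemize}
\item Optimal states have the time regularity of Brownian motion. Step processes therefore approximate them, in general, only with order $1/2$.
\item Multiplicative noise excites every Wiener chaos. The $m$-th chaos of a process is described by a kernel in $m+1$ variables, and $m$ must grow with the required accuracy.
\item The coefficients are not smooth in space. As they vary, the kernels develop boundary layers of all widths near the faces of the time simplex.
\end{itemize}

We show that very small spaces exist nevertheless, and we find how small they can be. Put $L=\log(1/\eps)$. For accuracy $\eps$, the spaces $\bH_{N,M}$ require $\log\dim\bH_{N,M}\ge(4-o(1))L^2/\log L$ (Remark \ref{rem-old}). In space dimension at least two, the minimal dimension $d(\eps)$ satisfies
\begin{equation}\label{intro}
\log d(\eps)=\frac{4L}{\log L}\big(\log\log L-\log\log\log L+O(1)\big)
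\end{equation}
(Theorem \ref{main}). The two explicit terms do not depend on the domain, the time horizon or the bound on the coefficients. The size \eqref{intro} is attained by spans of iterated It\^o integrals whose kernels are exponential polynomials in the gaps between consecutive times. On these spaces, a finite transposition method for the coupled optimality system converges exponentially in the degree of the kernels and factorially in the chaos order (Theorem \ref{th-method}). No relation between the discretization parameters is needed.

The rates available in the literature are algebraic in the time resolution. For the finite transposition method, \citet{WWZ26a,WWZ26b} obtain the squared error $O(N^{-1}+M^{-r})$ for nonlinear backward equations with Malliavin smooth data. Time stepping schemes for parabolic SLQ problems are analyzed in \citet{PW20,PW24} and \citet{LX21}. For forward equations, the chaos method of \citet{LMR97} is factorial in the chaos order but algebraic in the number of Gaussian variables. In finite dimensions, iterated integrals with polynomial kernels (signatures) are used for SLQ problems by \citet{ABS26}, and their approximation rates are studied by \citet{H26}.

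Some of our ingredients are known. Exponential polynomial kernels go back to the Laguerre expansions of \citet{W58}, and reappear in exponentially weighted signatures \citep{AS25,B26}. Our chaos expansion is of the type of \citet{VK76}. The closest precedent for the upper bound is \citet{S18}, who derives low rank approximations for deterministic Lyapunov and Riccati equations from analyticity in a sector. There, one time variable is involved, while here the number of time variables tends to infinity. We know of no earlier lower bound for the present problem which applies to arbitrary subspaces of adapted processes.

The scope of the paper is limited in three ways. Firstly, the coefficients are deterministic, time independent and bounded, and the Brownian motion is one dimensional. Thus gradient noise, boundary controls and nonlinear equations are not treated. Secondly, we count dimensions and unknowns, and do not discuss conditioning or the sampling of the basis processes. Thirdly, in one space dimension our bounds for $\log d(\eps)$ differ by a factor $2$.

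The paper is arranged as follows. Section \ref{s2} describes the control problems and states the main result. In Section \ref{s3}, we construct the spaces and prove the upper bound. Section \ref{s4} contains the numerical method and its error analysis. The lower bound is proved in Section \ref{s5}.

\section{Linear quadratic problems and their adjoint equations}\label{s2}

Let $T>0$, and let $W(\cdot)$ be a one dimensional standard Brownian motion with its augmented natural filtration. For a Hilbert space $\mathcal X$, let $L^2_\F(0,T;\mathcal X)$ be the space of progressively measurable square integrable processes, with inner product $(v,w)=\E\int_0^T\langle v,w\rangle_{\mathcal X}dt$ and norm $\|\cdot\|$. Distances between processes refer to this norm. We omit $\mathcal X$ when $\mathcal X=\R$. For a finite dimensional subspace $\bH\subset L^2_\F(0,T)$, we write $\bH\otimes\mathcal X$ for the span of the processes $e(\cdot)x$ with $e\in\bH$ and $x\in\mathcal X$.

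Let $\cO\subset\R^\ell$ be a bounded domain with $C^2$ boundary, $H=L^2(\cO)$, and $A$ the Dirichlet Laplacian. Let $\{\phi_k\}$ be an orthonormal basis of $H$ with $A\phi_k=-\lambda_k\phi_k$, $\lambda_1\le\lambda_2\le\cdots$ and $\phi_1>0$. Denote by $\Pi_n$ the orthogonal projection onto $\mathbb S_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$. Fix a separable Hilbert space $U$ and a number $K\ge1$. In Sections \ref{s3} and \ref{s4}, $\cC$ is a generic constant depending only on $K$ and $T$.

\medskip
\noindent{\bf Problem (SLQ).} Minimize
\[
\frac12\E\Big[\int_0^T\big(\langle Qy,y\rangle_H+\langle Ru,u\rangle_U\big)dt+\langle Gy(T),y(T)\rangle_H\Big]
\]
over $u\in L^2_\F(0,T;U)$, where $y$ is the mild solution to
\[
dy=(Ay+Bu)dt+(Cy+Du)dW(t),\qquad y(0)=y_0 .
\]
We impose the following assumption on the data.

\medskip
{\bf (A)} The operators $B,D\in\cL(U;H)$, $C,Q,G\in\cL(H)$ and $R\in\cL(U)$ are deterministic, independent of time, and have norms at most $K$. The operators $Q$, $G$ and $R-K^{-1}I$ are self-adjoint and nonnegative. The initial state $y_0\in H$ satisfies $\|y_0\|_H\le1$.
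\medskip

Under (A), there is a unique optimal pair $(\bar y,\bar u)$. Its adjoint equation is
\[
dz=-(Az-Q\bar y+C^*Z)dt+Z\,dW(t),\qquad z(T)=-G\bar y(T).
\]
For $\eta\in H$ and $v_1,v_2\in L^2_\F(0,T;H)$, put
\[
\varphi[\eta,v_1,v_2](t)=e^{tA}\eta+\int_0^te^{(t-s)A}v_1(s)ds+\int_0^te^{(t-s)A}v_2(s)dW(s).
\]
The adjoint equation has a unique transposition solution $(z,Z)$ \citep[Theorem 3.1]{LZ14}. In particular, for all $v_1,v_2$ and $\varphi=\varphi[0,v_1,v_2]$,
\begin{equation}\label{transp}
(z,v_1)+(Z,v_2)=-\E\langle G\bar y(T),\varphi(T)\rangle_H-(Q\bar y-C^*Z,\varphi).
\end{equation}

The Riccati equation will be used in the analysis, though not in the method. Set
\[
\mathcal R(X)=Q+C^*XC-(XB+C^*XD)(R+D^*XD)^{-1}(B^*X+D^*XC).
\]

\begin{theorem}[\citet{Lu19}]\label{riccati}
Under {\rm(A)}, there is a strongly continuous family $\{P(r)\}_{r\ge0}$ of bounded nonnegative self-adjoint operators such that
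\begin{equation}\label{ric}
P(r)=e^{rA}Ge^{rA}+\int_0^re^{(r-\sigma)A}\mathcal R(P(\sigma))e^{(r-\sigma)A}d\sigma
\end{equation}
in the strong sense, and $\frac12\langle P(r)y_0,y_0\rangle_H$ is the optimal cost on the horizon $r$. Moreover, $\bar u(t)=\Theta(t)\bar y(t)$, where
\[
\Theta(t)=-\big(R+D^*P(T-t)D\big)^{-1}\big(B^*P(T-t)+D^*P(T-t)C\big).
\]
\end{theorem}

Comparison with $u=0$ gives $0\le P(r)\le K_1I$ on $[0,T+1]$, with $K_1$ depending only on $K$ and $T$. Put $C_\Theta(t)=C+D\Theta(t)$. Applying It\^o's formula to $\langle P(T-t)\Pi_n\bar y(t),\Pi_n\varphi(t)\rangle_H$ for a test process $\varphi$, and letting $n\to\infty$, one identifies the transposition solution and obtains the usual relations
\begin{equation}\label{decouple}
z(t)=-P(T-t)\bar y(t),\qquad Z(t)=-P(T-t)C_\Theta(t)\bar y(t),\qquad R\bar u=B^*z+D^*Z .
\end{equation}

\begin{definition}
Let $\mathcal H=H\times U\times H\times H$. For $\eps>0$, we denote by $d(\eps)$ the least dimension of a subspace $\bH\subset L^2_\F(0,T)$ such that
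\[
\dist\big((\bar y,\bar u,z,Z),\,\bH\otimes\mathcal H\big)\le\eps\qquad\text{for all data satisfying {\rm(A)}}.
\]
\end{definition}

For small $\eps$, we shall always write
\[
L=\log(1/\eps),\qquad \Lambda=\log L,\qquad \Lambda_*=\log\Lambda-\log\log\Lambda .
\]
The main result is the following one.

\begin{theorem}\label{main}
There is a constant $\cC$, depending only on $K$, $T$ and $\cO$, such that for all sufficiently small $\eps$,
\[
\min\{2\ell,4\}\,\frac L\Lambda\,(\Lambda_*-\cC)\le\log d(\eps)\le4\,\frac L\Lambda\,(\Lambda_*+\cC).
\]
\end{theorem}

The two inequalities are proved in Corollary \ref{cor-upper} and Corollary \ref{cor-lower}.

\section{Finite transposition spaces with exponential kernels}\label{s3}

For $m\in\N_0$, equip the simplex
\[
\Delta_m=\{s=(s_0,\dots,s_{m+1})\in(0,\infty)^{m+2}\mid s_0+\dots+s_{m+1}=T\}
\]
with the measure $ds_0\cdots ds_m$. For $f\in L^2(\Delta_m;\mathcal X)$, define the adapted process
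\[
I_m[f](t)=\int_{0<t_1<\dots<t_m<t}f(t_1,t_2-t_1,\dots,t-t_m,T-t)\,dW(t_1)\cdots dW(t_m),
\]
with $I_0[f](t)=f(t,T-t)$. Each $I_m$ is an isometry into $L^2_\F(0,T;\mathcal X)$, and the ranges for different $m$ are orthogonal.

Let $g_p(x)=x^pe^{-x}/p!$ and $\tau_m=T/(m+2)$. For a multi-index, $|\cdot|$ denotes the sum of its entries. For $N\in\N_0$, put
\[
\bX^m_N=\operatorname{span}\Big\{I_m\Big[\prod_{k=0}^{m+1}g_{p_k}\big(2^{i_k}s_k/\tau_m\big)\Big]\;\Big|\;\bp,\bi\in\N_0^{m+2},\ |\bp|+|\bi|<N\Big\}.
\]
Thus $\bX^m_0=\{0\}$, and
\begin{equation}\label{dim}
\dim\bX^m_N\le\binom{N+2m+4}{2m+4}\le\Big[e\Big(1+\frac N{2m+4}\Big)\Big]^{2m+4}.
\end{equation}
For a finitely supported sequence $\bN=(N_m)_{m\ge0}$ in $\N_0$, our finite transposition space is
\[
\bX_\bN=\bigoplus_{m\ge0}\bX^m_{N_m}\subset L^2_\F(0,T).
\]
It depends only on $T$ and $\bN$.

\subsection{Two lemmas on holomorphic functions}

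Let $\Sigma_\theta=\{\zeta\ne0\mid|\arg\zeta|<\theta\}$. Spaces and operators are complexified when necessary, and $H^\infty$ stands for a space of bounded holomorphic functions. Since $g_p\le1$ and $xg_p(x)=(p+1)g_{p+1}(x)$, we have
\begin{equation}\label{gp}
0\le g_p(x)\le(p+1)^{1/4}x^{-1/4},\qquad x>0 .
\end{equation}

\begin{lemma}\label{lem-exp}
Let $0<\vartheta<\pi/4$. There are $\cC_\vartheta>0$ and $q\in(0,1)$, depending only on $\vartheta$, with the following property. For every complex Banach space $\mathcal X$, $n\in\N$ and $F\in H^\infty(\Sigma_\vartheta^n;\mathcal X)$,
\[
e^{-2(\sigma_1+\dots+\sigma_n)}F(\sigma)=\sum_{\bp,\bi\in\N_0^n}c_{\bp,\bi}\prod_{k=1}^ng_{p_k}(2^{i_k}\sigma_k),\qquad\sigma\in(0,\infty)^n,
\]
with coefficients satisfying $\|c_{\bp,\bi}\|_{\mathcal X}\le\cC_\vartheta^n\,q^{|\bp|}\|F\|_\infty$.
\end{lemma}

\begin{proof}
By \eqref{gp}, any series with such coefficients converges absolutely.

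Let $n=1$. Rotating the ray of integration, one extends the Laplace transform $\widehat F$ to $\Sigma_{\pi/2+\vartheta}$, with $\|\widehat F(\zeta)\|\le\cC_\vartheta\|F\|_\infty/|\zeta|$ for $|\arg\zeta|\le(\pi+\vartheta)/2$. The inversion formula holds on the contour $\zeta=1+re^{\pm\mathrm i(\pi+\vartheta)/2}$, $r\ge0$ \citep[Theorem 2.6.1 and its proof]{ABHN}. With $\lambda=2-\zeta$ and a suitable orientation, it reads
\begin{equation}\label{inv}
e^{-2\sigma}F(\sigma)=\frac1{2\pi\mathrm i}\int_\Upsilon e^{-\lambda\sigma}\widehat F(2-\lambda)d\lambda,\qquad\Upsilon=\{1+re^{\pm\mathrm i(\pi-\vartheta)/2}\mid r\ge0\}.
\end{equation}
Put $a=\sin(\vartheta/2)$. On $\Upsilon$ we have $|\lambda|\ge1$, $\re\lambda\ge a|\lambda|$ and $\|\widehat F(2-\lambda)\|\le\cC_\vartheta\|F\|_\infty/|\lambda|$. Split $\Upsilon$ into the sets
\[
\Upsilon_i=\{\lambda\in\Upsilon\mid a/2<2^{-i}|\lambda|\le a\},\qquad i\in\N_0 .
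\]
Then $\int_{\Upsilon_i}|d\lambda|/|\lambda|\le4$. For $\lambda\in\Upsilon_i$ and $x=2^{-i}|\lambda|$,
\[
|1-2^{-i}\lambda|^2\le1-2ax+x^2\le1-a^2/2=:q^2 .
\]
On $\Upsilon_i$, insert the identity $e^{-\lambda\sigma}=\sum_p(1-2^{-i}\lambda)^pg_p(2^i\sigma)$ into \eqref{inv}. This gives the assertion with
\[
c_{p,i}=\frac1{2\pi\mathrm i}\int_{\Upsilon_i}(1-2^{-i}\lambda)^p\widehat F(2-\lambda)d\lambda .
\]
For $n>1$, regard $F$ as an element of $H^\infty(\Sigma_\vartheta;H^\infty(\Sigma_\vartheta^{n-1};\mathcal X))$. Apply the case $n=1$, and then the induction hypothesis to each coefficient.
\end{proof}

\begin{lemma}\label{lem-hol}
There is $\theta\in(0,\pi/4)$, depending only on $K$ and $T$, such that under {\rm(A)} the functions $P(T-\cdot)$, $\Theta$ and $C_\Theta$ extend holomorphically to the rhombus $\mathcal D=\Sigma_\theta\cap(T-\Sigma_\theta)$, with norms at most $\cC$.
\end{lemma}

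\begin{proof}
Let $\mathcal K=\{X=X^*\mid0\le X\le K_1I\}$, and let $\mathcal N$ be its open neighbourhood of radius $\delta=1/(2K^3)$ in $\cL(H)$. A Neumann series gives $\|(R+D^*XD)^{-1}\|\le2K$ on $\mathcal N$. Hence $\mathcal R$ is holomorphic on $\mathcal N$, with supremum and Lipschitz constant at most $\cC$.

Choose $\theta_0<\pi/4$ with $2K_1\tan\theta_0\le\delta/4$. For $\zeta\in\Sigma_{\theta_0}$, the spectral theorem gives $\|e^{\zeta A}\|\le1$ and
\[
\|e^{\zeta A}-e^{(\re\zeta)A}\|\le\sup_{\lambda\ge0}\lambda|\operatorname{Im}\zeta|e^{-\lambda\re\zeta}\le\tan\theta_0 .
\]
Fix $r\in[0,T]$. Since $e^{(\re\zeta)A}P(r)e^{(\re\zeta)A}\in\mathcal K$, the operator $Y(\zeta)=e^{\zeta A}P(r)e^{\zeta A}$ lies within $\delta/4$ of $\mathcal K$. Let $S=\{\zeta\in\Sigma_{\theta_0}\mid\re\zeta<\tau\}$. If $\tau=\tau(K,T)\le1$ is small, then the map
\[
X\longmapsto Y(\zeta)+\zeta\int_0^1e^{(1-\sigma)\zeta A}\mathcal R(X(\sigma\zeta))e^{(1-\sigma)\zeta A}d\sigma
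\]
is a contraction of the closed ball of radius $\delta/2$ about $Y$ in $H^\infty(S;\cL(H))$. By \eqref{ric}, $P(r+\cdot)$ solves the fixed point equation on $(0,\tau)$. The same Lipschitz estimate shows that it agrees there with the fixed point.

Thus $P$ extends to $r+S$, with values in $\mathcal N$. By the identity theorem, the extensions for different $r$ are compatible. If $\theta\le\theta_0$ and $T\tan\theta\le\frac\tau2\tan\theta_0$, then the sets $r+S$ cover $\{\zeta\in\Sigma_\theta\mid\re\zeta<T\}$, which contains $T-\mathcal D$. The lemma follows.
\end{proof}

\subsection{Approximation of the optimal processes}

\begin{theorem}\label{th-approx}
There are $\cC_0\ge1$ and $\alpha>0$, depending only on $K$ and $T$, such that under {\rm(A)}, for every $\bN$ and every $\gamma\in[0,4K^2]$,
\[
\dist\big(e^{-\gamma t}(\bar y,\bar u,z,Z),\,\bX_\bN\otimes\mathcal H\big)\le\mathcal E(\bN):=\sum_{m=0}^\infty\frac{\cC_0^{m+1}}{\sqrt{m!}}\,e^{-\alpha N_m}.
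\]
\end{theorem}

\begin{proof}
We divide the proof into two steps.

{\bf Step 1.} We first extend the chaos kernels to complex gaps. Let $\Phi(t,r)$ be the evolution operator of $A+B\Theta(\cdot)$. With $r_i=r+\sigma_i(t-r)$, it is given by
\[
\Phi(t,r)=e^{(t-r)A}+\sum_{k\ge1}(t-r)^k\int_{0<\sigma_1<\dots<\sigma_k<1}e^{(t-r_k)A}B\Theta(r_k)e^{(r_k-r_{k-1})A}\cdots B\Theta(r_1)e^{(r_1-r)A}d\sigma .
\]
By Lemma \ref{lem-hol} and the convexity of $\mathcal D$, this series is holomorphic and bounded by $\cC$ for $t,r\in\mathcal D$ with $t-r\in\Sigma_\theta$. The same is true of $\Phi(t,0)$ for $t\in\mathcal D$.

By \eqref{decouple}, the process to be approximated is $V(t)\bar y(t)$, where
\[
V(t)=e^{-\gamma t}\big(I,\ \Theta(t),\ -P(T-t),\ -P(T-t)C_\Theta(t)\big)
\]
is holomorphic and bounded by $\cC$ on $\mathcal D$. We iterate the closed loop equation
\[
\bar y(t)=\Phi(t,0)y_0+\int_0^t\Phi(t,r)C_\Theta(r)\bar y(r)dW(r).
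\]
The remainder after $m$ iterations has norm at most $\cC^{m+1}/\sqrt{m!}$. Hence $V\bar y=\sum_mI_m[f_m]$, where
\begin{equation}\label{kernel}
f_m(s)=V(t_{m+1})\Phi(t_{m+1},t_m)C_\Theta(t_m)\cdots C_\Theta(t_1)\Phi(t_1,0)y_0,\qquad t_k=s_0+\dots+s_{k-1}.
\end{equation}
If $s\in\Sigma_\theta^{m+2}$ and $\sum_ks_k=T$, then $t_1,\dots,t_{m+1}\in\mathcal D$. So \eqref{kernel} makes sense for such $s$, and $\|f_m(s)\|_{\mathcal H}\le\cC^{m+1}$. Consequently,
\[
F(\sigma)=e^{2(m+2)}f_m\Big(\frac{T\sigma}{\sigma_0+\dots+\sigma_{m+1}}\Big)
\]
is holomorphic on $\Sigma_{\theta/2}^{m+2}$, and $\|F\|_\infty\le\cC^{m+1}$.

{\bf Step 2.} We now truncate the expansion of $F$. For $s\in\Delta_m$ and $\sigma=s/\tau_m$, we have $\sum_k\sigma_k=m+2$, so that $f_m(s)=e^{-2\sum_k\sigma_k}F(\sigma)$. Apply Lemma \ref{lem-exp}, and let $f_{m,N}$ be the real part of the sum of the terms with $|\bp|+|\bi|<N$. Then $I_m[f_{m,N}]\in\bX^m_N\otimes\mathcal H$. Choose $\alpha>0$ with $e^\alpha<\min\{q^{-1},2^{1/4}\}$. By \eqref{gp},
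\[
\|f_m(s)-f_{m,N}(s)\|_{\mathcal H}\le\cC^{m+1}e^{-\alpha N}\Big(\sum_{p,i\ge0}e^{\alpha(p+i)}q^p(p+1)^{1/4}2^{-i/4}\Big)^{m+2}\prod_{k=0}^{m+1}\Big(\frac{\tau_m}{s_k}\Big)^{1/4},
\]
and the series converges. Dirichlet's integral and Stirling's formula give
\[
\int_{\Delta_m}\prod_{k=0}^{m+1}\Big(\frac{\tau_m}{s_k}\Big)^{1/2}ds=\frac{T^{m+1}\pi^{(m+2)/2}}{(m+2)^{(m+2)/2}\,\Gamma(m/2+1)}\le\frac{\cC^{m+1}}{m!}.
\]
Therefore $\|I_m[f_m-f_{m,N}]\|\le\cC_0^{m+1}(m!)^{-1/2}e^{-\alpha N}$ for all $N\ge0$. It remains to take $N=N_m$ and sum over $m$.
\end{proof}

Balancing the terms of $\mathcal E(\bN)$ yields the upper bound in Theorem \ref{main}.

\begin{corollary}\label{cor-upper}
Define $\bN(\eps)$ by
\[
N_m=\Big\lceil\alpha^{-1}\Big(L+(m+1)\log(2\cC_0)-\tfrac12\log m!\Big)_+\Big\rceil .
\]
Then $\mathcal E(\bN(\eps))\le\eps$. For small $\eps$,
\[
\log d(\eps)\le\log\dim\bX_{\bN(\eps)}\le4\frac L\Lambda(\Lambda_*+\cC).
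\]
\end{corollary}

\begin{proof}
The $m$-th term of $\mathcal E(\bN(\eps))$ is at most $2^{-m-1}\eps$. So only the dimension has to be estimated. Let $L$ be large and $m_0=2L/\Lambda$. We claim that, whenever $N_m>0$,
\begin{equation}\label{claim}
m\le2m_0\qquad\text{and}\qquad\log\dim\bX^m_{N_m}\le2m_0(\Lambda_*+\cC).
\end{equation}
Summation of the dimensions over $m$ then completes the proof.

Let $m\le m_0/2$. We have $N_m\le\cC L$, and the right side of \eqref{dim} increases with $m$ and $N$. Hence $\log\dim\bX^m_{N_m}\le(m_0+4)(\log\Lambda+\cC)\le2m_0\Lambda_*$.

Let $m>m_0/2$, and put $\delta=(1-m/m_0)_+$. Since $\log m!\ge m(\Lambda-\log\Lambda-1)$,
\[
L+(m+1)\log(2\cC_0)-\tfrac12\log m!\le L-\tfrac12m\Lambda+m\log\Lambda\le\delta L+m\log\Lambda .
\]
If $N_m>0$, the middle expression is positive, so $m\le m_0(1+4\Lambda^{-1}\log\Lambda)$. It follows that
\[
2m+4\le2m_0\Big(1-\delta+\frac{5\log\Lambda}\Lambda\Big),\qquad
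1+\frac{N_m}{2m+4}\le\cC(\delta\Lambda+\log\Lambda)\le\cC e^{\Lambda_*}(1+\delta\log\Lambda).
\]
By \eqref{dim},
\[
\log\dim\bX^m_{N_m}\le2m_0\big[(1-\delta)\Lambda_*+\log(1+\delta\log\Lambda)+\cC\big].
\]
Since $\Lambda_*\ge\frac12\log\Lambda$ and $\log(1+x)\le1+x/2$, we obtain \eqref{claim}.
\end{proof}

\section{Finite transposition method for the optimality system}\label{s4}

In this section, we show that the accuracy in Theorem \ref{th-approx} is reached by solving one linear system. Fix $\gamma=4K^2$, $n\in\N$ and $\bN$. The trial space and the test space are
\[
\bV=\bX_\bN\otimes\mathbb S_n,\qquad\bV_\gamma=\{e^{\gamma t}v\mid v\in\bV\}.
\]
We use the norms
\[
\|v\|_\pm^2=\E\int_0^Te^{\pm\gamma t}\|v(t)\|_H^2dt,\qquad\|y\|_*^2=\|y\|^2+\E\|y(T)\|_H^2 .
\]
Let $\sP$ be the $\|\cdot\|_-$-orthogonal projection onto $\bV_\gamma$. Its adjoint $\sP^*$ with respect to $(\cdot,\cdot)$ is the $\|\cdot\|_+$-orthogonal projection onto $\bV$.

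\begin{definition}\label{def-ft}
A finite transposition solution of Problem {\rm(SLQ)} is a quadruple $(\tilde y,\tilde u,\tilde z,\tilde Z)$ with $\tilde z,\tilde Z\in\bV$ such that
\begin{align}
&\tilde y=\varphi\big[\Pi_ny_0,\ \sP B\tilde u,\ \sP(C\tilde y+D\tilde u)\big],\label{m1}\\
&R\tilde u=B^*\tilde z+D^*\tilde Z,\label{m2}
\end{align}
and, for all $v_1,v_2\in\bV_\gamma$ and $\varphi=\varphi[0,v_1,v_2]$,
\begin{equation}\label{m3}
(\tilde z,v_1)+(\tilde Z,v_2)=-\E\langle G\tilde y(T),\varphi(T)\rangle_H-(Q\tilde y-C^*\tilde Z,\varphi).
\end{equation}
\end{definition}

\begin{remark}\label{rem-sys}
Take as unknowns $\tilde z,\tilde Z\in\bV$ and the last two arguments of $\varphi$ in \eqref{m1}, which belong to $\bV_\gamma$. Then Definition \ref{def-ft} is a square linear system of size $4n\dim\bX_\bN$. Since $A$ is diagonal on $\mathbb S_n$, all the processes involved have exponential polynomial kernels. The matrix is therefore assembled from matrix elements of the coefficients and from integrals of exponential polynomials over simplices, which have closed forms. In contrast with \citet{LWWZ21}, the test equation is solved exactly in time, and the test space carries a weight.
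\end{remark}

\begin{theorem}\label{th-method}
Assume {\rm(A)}. For every $n$ and $\bN$, there is a unique finite transposition solution, and
\begin{equation}\label{err}
\|\bar y-\tilde y\|_*+\|\bar u-\tilde u\|+\|z-\tilde z\|+\|Z-\tilde Z\|\le\cC\big(\lambda_{n+1}^{-1/2}+\mathcal E(\bN)\big).
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove a stability estimate. Suppose that square integrable processes $(\hat y,\hat u,\hat z,\hat Z)$ satisfy \eqref{m2} and \eqref{m3}, where $\hat z$ and $\hat Z$ need not lie in $\bV$. Suppose also that
\begin{equation}\label{pert}
\hat y=\rho+\varphi\big[0,\ \sP B\hat u,\ \sP(C\hat y+D\hat u)\big]
\end{equation}
for a mean square continuous adapted process $\rho$. We claim that
\begin{equation}\label{stab}
\|\hat y\|_*+\|\hat u\|+\|\hat z\|+\|\hat Z\|\le\cC\delta,\qquad\delta:=\|\rho\|_*+\|(I-\sP^*)\hat z\|+\|(I-\sP^*)\hat Z\| .
\end{equation}

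By the It\^o isometry and $\|e^{tA}\|\le1$,
\begin{equation}\label{small}
\|\varphi[0,0,v]\|_-\le\frac1{2K}\|v\|_-,\qquad\|\varphi[0,v_1,v_2]\|_*\le\cC(\|v_1\|+\|v_2\|).
\end{equation}
Thus \eqref{pert} gives $\|\hat y\|_-\le\frac12\|\hat y\|_-+\cC(\|\hat u\|+\delta)$, and then $\|\hat y\|_*\le\cC(\|\hat u\|+\delta)$.

In \eqref{m3}, take $v_1=0$ and $v_2=e^{\gamma t}\sP^*\hat Z$. Then $(\hat Z,v_2)=\|\sP^*\hat Z\|_+^2$ and $\|v_2\|_-=\|\sP^*\hat Z\|_+$. By \eqref{small},
\[
\|\sP^*\hat Z\|_+\le\tfrac12\|\hat Z\|_++\cC\|\hat y\|_* .
\]
The choice $v_1=e^{\gamma t}\sP^*\hat z$, $v_2=0$ gives $\|\sP^*\hat z\|_+\le\cC(\|\hat y\|_*+\|\hat Z\|)$. Altogether,
\begin{equation}\label{byu}
\|\hat y\|_*+\|\hat z\|+\|\hat Z\|\le\cC(\|\hat u\|+\delta).
\end{equation}

Finally, take $v_1=\sP B\hat u$ and $v_2=\sP(C\hat y+D\hat u)$, so that $\varphi=\hat y-\rho$. The term $(\hat Z,C\hat y)$ appears on both sides of \eqref{m3} and cancels. Using \eqref{m2}, we find
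\begin{align*}
&(R\hat u,\hat u)+(Q\hat y,\hat y)+\E\langle G\hat y(T),\hat y(T)\rangle_H\\
&\quad=\big((I-\sP^*)\hat z,B\hat u\big)+\big((I-\sP^*)\hat Z,C\hat y+D\hat u\big)+\E\langle G\hat y(T),\rho(T)\rangle_H+(Q\hat y-C^*\hat Z,\rho).
\end{align*}
By (A) and \eqref{byu}, $\|\hat u\|^2\le\cC\delta(\|\hat u\|+\delta)$. This proves \eqref{stab}.

For a finite transposition solution with $y_0=0$ we have $\delta=0$, so the solution vanishes. Hence the square system of Remark \ref{rem-sys} is uniquely solvable.

{\bf Step 2.} We estimate the consistency error. By \eqref{transp} and \eqref{decouple}, Step 1 applies to $(\bar y-\tilde y,\bar u-\tilde u,z-\tilde z,Z-\tilde Z)$. Write $\sP=\Pi_n\sP_0$, where $\sP_0$ is the $\|\cdot\|_-$-orthogonal projection onto $e^{\gamma t}\bX_\bN\otimes H$. Then
\[
\rho=(I-\Pi_n)\bar y+\Pi_n\varphi\big[0,\ (I-\sP_0)B\bar u,\ (I-\sP_0)(C\bar y+D\bar u)\big].
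\]
Moreover, $I-\sP^*$ annihilates $\tilde z$ and $\tilde Z$. We apply Theorem \ref{th-approx} with the weight $e^{-\gamma t}$ to $(\bar y,\bar u)$, and without weight to $(z,Z)$. This gives
\[
\delta\le\cC\big(\mathcal E(\bN)+\|(I-\Pi_n)\bar y\|_*+\|(I-\Pi_n)z\|+\|(I-\Pi_n)Z\|\big).
\]
We have $\|(I-\Pi_n)e^{tA}\|\le e^{-\lambda_{n+1}t}$ and $\sup_t\E(\|\bar y(t)\|_H^2+\|\bar u(t)\|_U^2)\le\cC$. The mild form of the state equation and \eqref{ric} therefore yield
\[
\E\|(I-\Pi_n)\bar y(t)\|_H^2+\|(I-\Pi_n)P(t)\|_{\cL(H)}^2\le\cC\big(e^{-2\lambda_{n+1}t}+\lambda_{n+1}^{-1}\big),\qquad t\in[0,T].
\]
By \eqref{decouple}, the last three terms in the bound for $\delta$ are at most $\cC\lambda_{n+1}^{-1/2}$. This proves \eqref{err}.
\end{proof}

\begin{remark}
{\rm(1)} If $N_m=N$ for $m\le M$ and $N_m=0$ otherwise, then the error is at most
\[
\cC\Big(\lambda_{n+1}^{-1/2}+e^{-\alpha N}+\frac{\cC_0^{M+1}}{\sqrt{(M+1)!}}\Big).
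\]
With $\bN=\bN(\eps)$, Weyl's law shows that an error $O(\eps)$ is reached with $\eps^{-\ell-o(1)}$ unknowns. The factor $\eps^{-\ell}$ is the number of spatial modes.

{\rm(2)} The proofs of Theorems \ref{th-approx} and \ref{th-method} use only that $A$ is self-adjoint and nonpositive with compact resolvent. An additive noise $\sigma\,dW$ with $\sigma\in H$, as in the example of \citet[Section 5]{LWWZ21}, is included by adjoining a constant coordinate to the state.
\end{remark}

\section{Lower bound for the dimension}\label{s5}

In this section, constants depend only on $\cO$ and $T$. For $c\in L^\infty(\cO)$ with $|c|\le1$, let $y_c$ solve
\[
dy=Ay\,dt+c(x)y\,dW(t),\qquad y(0)=\phi_1,
\]
and put $X_c=\langle y_c,\phi_1\rangle_H$. The process $y_c$ is the optimal state for data satisfying (A), for instance with $B=D=0$. Also, $\dist(X_c,\bH)\le\dist(y_c,\bH\otimes H)$. It therefore suffices to bound from below the dimension of a space which approximates all $X_c$.

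Set $\nu=1$ if $\ell=1$, and $\nu=1/2$ if $\ell\ge2$.

\begin{theorem}\label{th-lower}
There is $\cC_1\ge1$ with the following property. Let $m\ge\cC_1$ be an integer, and let $j$ be an odd integer with $\sqrt{\log m}\le j\le\log m$. If a finite dimensional subspace $\bH\subset L^2_\F(0,T)$ satisfies
\begin{equation}\label{hyp}
\dist(X_c,\bH)\le m^{-\nu m}e^{-\cC_1jm}\qquad\text{whenever }|c|\le1,
\end{equation}
then $\dim\bH\ge(j^2/\cC_1)^m$.
\end{theorem}

We shall take $c$ supported near a chain of $m+1$ points, each link of which has one of $j^2$ lengths. These lengths can be read from the $(m+1)$-th chaos of $X_c$. The difficulty is that the kernel of this chaos is a sum over all $(m+1)!$ orders in which the points can be visited. Lemma \ref{lem-filter} provides tests for which all these terms are nonnegative, up to a negligible boundary effect. Lemma \ref{lem-chain} controls their sum.

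Below, $m$ is sufficiently large, and hence so is $j$. We put
\[
\beta=\ell+1,\qquad r_0=m^{-\nu}e^{-j},\qquad r_a=r_0e^{-a/j}\quad(1\le a\le j^2),\qquad w=r_0e^{-2j}.
\]
Thus $r_0e^{-j}\le r_a<r_0$ and $w\le e^{-j}r_a$. Let $h(s,r)=(4\pi s)^{-\ell/2}e^{-r^2/(4s)}$. Fix closed cubes $\mathcal Q\subset\operatorname{int}\mathcal Q'$ with $\mathcal Q'\subset\cO$.

\subsection{Test functions and chains of points}

\begin{lemma}\label{lem-filter}
For $1\le a\le j^2$, there is a function $\eta_a$ supported in $(0,r_0^2]$, with $|\eta_a|\le e^{\cC j}r_0^{\ell-2}$, such that the functions $\kappa_a(r)=\int_0^\infty\eta_a(s)h(s,r)ds$ satisfy
\[
0\le\kappa_a\le2,\qquad\kappa_a(r)\ge\tfrac12\ \text{ if }|r-r_a|\le2w,\qquad\sum_{a=1}^{j^2}r_a^{-\beta}\kappa_a(r)\le\cC r^{-\beta}\ \text{ for }r>0 .
\]
\end{lemma}

\begin{proof}
We use a kernel of Fej\'er type. With the Chebyshev polynomial $\mathsf T_j$, which is odd, put
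\[
\Psi(x)=2x\Big[\frac{\mathsf T_j(2x-1)}{j(2x-1)}\Big]^2=\sum_{k=1}^{2j-1}\psi_kx^k,\qquad\psi(r)=\Psi(2^{-r^2}).
\]
If $2x-1=\sin\vartheta$, the bracket equals $\pm\sin(j\vartheta)/(j\sin\vartheta)$. Hence
\begin{equation}\label{Psi}
0\le\Psi(x)\le2x\min\{1,\ j^{-2}(2x-1)^{-2}\},\qquad x\in[0,1],
\end{equation}
and there is an absolute constant $c_0\in(0,1)$ such that $\psi(r)\ge\frac12$ for $|\log r|\le c_0/j$. Moreover,
\begin{equation}\label{psi}
r^\beta\psi(r)\le\frac{\cC}{1+j^2\log^2r},\qquad r>0 .
\end{equation}
Indeed, $|2^{1-r^2}-1|\ge\cC^{-1}\min\{1,|\log r|\}$, and $r^\beta2^{-r^2}(1+\log^2r)$ is bounded, so \eqref{psi} follows from \eqref{Psi}. Since $\Psi$ has degree less than $2j$ and is bounded by $2$ on $[0,1]$, Bernstein's growth lemma bounds it by $e^{\cC j}$ on the unit circle. Thus $\sum_k|\psi_k|\le e^{\cC j}$.

Define
\[
\kappa_a(r)=\frac j{c_0}\int_{|\tau|\le c_0/(2j)}\psi(e^{-\tau}r/r_a)\,d\tau .
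\]
The first two properties follow from those of $\psi$, because $w/r_a\le e^{-j}$. The third follows from \eqref{psi}, because the numbers $j\log r_a$ have spacing $1$. In the $k$-th term of $\Psi$, substitute $s=r_a^2e^{2\tau}/(4k\log2)$. Then $s$ runs over an interval $J_{a,k}\subset[r_a^2/(\cC j),r_a^2]$, and $\kappa_a$ has the required form with
\[
\eta_a(s)=\frac j{c_0}\,\frac{(4\pi s)^{\ell/2}}{2s}\sum_k\psi_k\chi_{J_{a,k}}(s).
\]
The bound on $\eta_a$ follows from $r_0e^{-j}\le r_a\le r_0$.
\end{proof}

\begin{lemma}\label{lem-chain}
For every $\ba\in\{1,\dots,j^2\}^m$, there are points $x_0,\dots,x_m\in\mathcal Q$ such that
\begin{equation}\label{chain}
|x_k-x_{k-1}|=r_{a_k},\qquad|x_k-x_i|\ge r_{a_k}\qquad(0\le i<k\le m).
\end{equation}
For these points, with $\pi$ running over the permutations of $\{0,\dots,m\}$,
\begin{equation}\label{paths}
\sum_\pi\prod_{k=1}^m|x_{\pi(k)}-x_{\pi(k-1)}|^{-\beta}\le\cC^m\prod_{k=1}^mr_{a_k}^{-\beta}.
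\end{equation}
\end{lemma}

\begin{proof}
Let $\delta$ be the side length of $\mathcal Q$. We first choose a simple curve in $\mathcal Q$. If $\ell=1$, it is $\mathcal Q$ itself. If $\ell\ge2$, it runs back and forth across a two dimensional face, along parallel segments of length $\delta$ and spacing $2r_0$, joined at alternate ends. In this case its length is at least $\delta^2/(2r_0)$. By the choice of $\nu$, the length exceeds $2(m+1)r_0$ in both cases. Two points of the curve at distance at most $r_0$ lie on the same edge or on adjacent edges. So the arc between them has length at most $2r_0$.

Let $x_m$ be the initial point of the curve. For $k=m,\dots,1$, let $x_{k-1}$ be the last point of the curve in the closed ball of radius $r_{a_k}$ about $x_k$. Each step uses an arc of length at most $2r_0$, so the end of the curve is never reached. This gives \eqref{chain}.

For a finite set $S$, let $\mathcal W(S)$ be the sum, over all orderings of $S$, of the product of the consecutive distances raised to the power $-\beta$. For a single point, $\mathcal W=1$. Inserting a new point $x$ between neighbours $u$ and $v$ multiplies such a product by
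\[
\Big(\frac{|u-v|}{|x-u|\,|x-v|}\Big)^\beta\le2^{\beta-1}\big(|x-u|^{-\beta}+|x-v|^{-\beta}\big).
\]
Attaching $x$ at an end $u$ multiplies it by $|x-u|^{-\beta}$. Each point of $S$ is adjacent to two possible positions of $x$. Hence
\begin{equation}\label{insert}
\mathcal W(S\cup\{x\})\le2^\beta\,\mathcal W(S)\sum_{u\in S}|x-u|^{-\beta}.
\end{equation}
Start from $\{x_0\}$, and add the points $x_k$ in order of nonincreasing $r_{a_k}$. When $x_k$ is added, any two points of the resulting set are at distance at least $r_{a_k}$, by \eqref{chain}. Since $\beta>\ell$, a volume comparison bounds the sum in \eqref{insert} by $\cC r_{a_k}^{-\beta}$. This proves \eqref{paths}.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{th-lower}]
We divide the proof into three steps.

{\bf Step 1.} We construct two families of processes. Let $\mathcal A$ be a largest subset of $\{1,\dots,j^2\}^m$ on which $a_1+\dots+a_m$ is constant. Then
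\begin{equation}\label{A}
(j^2/2)^m\le\frac{j^{2m}}{mj^2}\le|\mathcal A|\le j^{2m},\qquad\prod_kr_{a_k}=\prod_kr_{b_k}\quad\text{for }\ba,\bb\in\mathcal A .
\end{equation}
For $\ba\in\mathcal A$, take the points of Lemma \ref{lem-chain}, and let $\mathcal B_k$ be the ball of radius $w$ about $x_k$. These balls are disjoint and lie in $\mathcal Q'$. For $\xi_i\in\mathcal B_i$ and $\xi_k\in\mathcal B_k$, we have $|\xi_i-\xi_k|\ge\frac12|x_i-x_k|$. Put
\[
Y_\ba=2^{-m-1}\sum_{\sigma\in\{-1,1\}^{m+1}}\sigma_0\cdots\sigma_m\,X_{c_\sigma},\qquad c_\sigma=\sum_{k=0}^m\sigma_k\chi_{\mathcal B_k}.
\]
Since $|c_\sigma|\le1$, the bound \eqref{hyp} also holds for $\dist(Y_\ba,\bH)$.

Let $h_\cO$ be the Dirichlet heat kernel. As in \eqref{kernel}, the kernel of the $(m+1)$-th chaos of $X_c$ is
\[
e^{-\lambda_1(s_0+s_{m+1})}\int_{\cO^{m+1}}\phi_1(\xi_0)\phi_1(\xi_m)\prod_{k=0}^mc(\xi_k)\prod_{k=1}^mh_\cO(s_k,\xi_{k-1},\xi_k)\,d\xi .
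\]
For $c=c_\sigma$, this is a homogeneous polynomial of degree $m+1$ in $\sigma$. The average defining $Y_\ba$ keeps exactly the terms in which each ball occurs once.

Let $\eta_*(s)=\frac3Te^{\lambda_1s}\chi_{(0,T/3)}(s)$, and let $v_w$ be the volume of a ball of radius $w$. For $\bb\in\mathcal A$, define the test process
\[
\Xi_\bb=I_{m+1}\Big[v_w^{-m-1}\eta_*(s_0)\eta_*(s_{m+1})\prod_{k=1}^m\eta_{b_k}(s_k)\Big].
\]
Since $mr_0^2<T/3$, the constraint $s_0+\dots+s_{m+1}<T$ holds on the whole support of this product. By Lemma \ref{lem-filter}, $\|\eta_b\|_{L^2}\le e^{\cC j}r_0^{\ell-1}$. Hence
\begin{equation}\label{Xi}
\|\Xi_\bb\|\le e^{\cC jm}\,r_0^{-\ell(m+1)}\,r_0^{(\ell-1)m}\le e^{\cC_2jm}m^{\nu m}
\end{equation}
for a constant $\cC_2$. With $\tilde\kappa_b(\xi,\xi')=\int\eta_b(s)h_\cO(s,\xi,\xi')ds$, the isometry gives
\begin{equation}\label{pair}
(Y_\ba,\Xi_\bb)=\sum_\pi v_w^{-m-1}\int_{\mathcal B_0\times\dots\times\mathcal B_m}\phi_1(\xi_{\pi(0)})\phi_1(\xi_{\pi(m)})\prod_{k=1}^m\tilde\kappa_{b_k}(\xi_{\pi(k-1)},\xi_{\pi(k)})\,d\xi .
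\end{equation}

{\bf Step 2.} We estimate this matrix. Let $\cM_{\ba\bb}$ be the right side of \eqref{pair} with $\tilde\kappa_b(\xi,\xi')$ replaced by $\kappa_b(|\xi-\xi'|)$. By the maximum principle,
\[
0\le h(s,|\xi-\xi'|)-h_\cO(s,\xi,\xi')\le e^{-1/(\cC s)}
\]
for $\xi,\xi'\in\mathcal Q'$ and small $s$. Since $r_0^{-2}\ge me^{2j}$, each replacement changes a factor by at most $e^{\cC j}\exp(-me^{2j}/\cC)\le1$. Also, $e^{2j}/\log m\to\infty$ as $m\to\infty$, because $j\ge\sqrt{\log m}$. Therefore
\begin{equation}\label{bdry}
|(Y_\ba,\Xi_\bb)-\cM_{\ba\bb}|\le\cC\,(m+1)!\,m\,3^me^{\cC j}\exp(-me^{2j}/\cC)\le m^{-m}\le e^{-jm}.
\end{equation}

All terms of $\cM_{\ba\bb}$ are nonnegative. Keeping only the identity permutation, and using \eqref{chain} and Lemma \ref{lem-filter}, we get
\begin{equation}\label{diag}
\cM_{\ba\ba}\ge2^{-m}\min_{\mathcal Q'}\phi_1^2\ge3^{-m}.
\end{equation}
To estimate a row sum, multiply $\cM_{\ba\bb}$ by $\prod_k(r_{a_k}/r_{b_k})^\beta$, which equals $1$ by \eqref{A}. Then extend the summation to all $\bb\in\{1,\dots,j^2\}^m$. Under the integral, the sum factorizes over $k$. The last property in Lemma \ref{lem-filter} and \eqref{paths} give
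\begin{equation}\label{row}
\sum_{\bb\in\mathcal A}\cM_{\ba\bb}\le\cC^m\prod_{k=1}^mr_{a_k}^\beta\ \sum_\pi\prod_{k=1}^m|x_{\pi(k)}-x_{\pi(k-1)}|^{-\beta}\le\cC^m .
\end{equation}

{\bf Step 3.} We conclude by a rank estimate. Let $Y_\ba'$ be the orthogonal projection of $Y_\ba$ onto $\bH$. The matrix $\cM'=\big((Y'_\ba,\Xi_\bb)\big)_{\ba,\bb\in\mathcal A}$ has rank at most $\dim\bH$. If $\cC_1\ge\cC_2+1$, then \eqref{hyp}, \eqref{Xi} and \eqref{bdry} give
\[
|\cM'_{\ba\bb}-\cM_{\ba\bb}|\le2e^{-jm}.
\]
By \eqref{diag}, the diagonal entries of $\cM'$ are at least $4^{-m}$. By \eqref{row} and \eqref{A}, each row of $\cM'$ has Euclidean norm at most $\cC^m+2j^me^{-jm}\le\cC_3^m$, where $\cC_3$ does not depend on $\cC_1$. The Cauchy--Schwarz inequality for the singular values gives
\[
(\operatorname{tr}\cM')^2\le\operatorname{rank}\cM'\cdot\sum_{\ba,\bb}|\cM'_{\ba\bb}|^2,
\]
a standard device for bounding ranks from below \citep[cf.][]{Al09}. Hence $\dim\bH\ge|\mathcal A|\,(4\cC_3)^{-2m}$. In view of \eqref{A}, the theorem follows when $\cC_1$ is large enough.
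\end{proof}

The next corollary completes the proof of Theorem \ref{main}.

\begin{corollary}\label{cor-lower}
Let $\eps$ be sufficiently small. If $\dist(X_c,\bH)\le\eps$ whenever $|c|\le1$, then
\[
\log\dim\bH\ge\min\{2\ell,4\}\,\frac L\Lambda\,(\Lambda_*-\cC).
\]
\end{corollary}

\begin{proof}
Let $j$ be the least odd integer not smaller than $\Lambda/\log\Lambda$, and let $m=\lfloor L/(\nu\Lambda+\cC_1j)\rfloor$. Then $\log m\le\Lambda$, so that $\eps\le m^{-\nu m}e^{-\cC_1jm}$. Since $\log m\sim\Lambda$, Theorem \ref{th-lower} applies for small $\eps$. It gives
\[
\log\dim\bH\ge m(2\log j-\log\cC_1)\ge\frac L{\nu\Lambda}\Big(1-\frac\cC{\log\Lambda}\Big)(2\Lambda_*-\cC)\ge\frac{2L}{\nu\Lambda}(\Lambda_*-\cC).
\]
It remains to note that $2/\nu=\min\{2\ell,4\}$.
\end{proof}

\begin{remark}\label{rem-old}
For the spaces $\bH_{N,M}$ of \citet{LWWZ21}, one equation already forces a much larger dimension. If $c\equiv1$, then $X_c(t)=e^{-\lambda_1t}e^{W(t)-t/2}$. On each time interval, an element of $\bH_{N,M}$ is measurable at the left endpoint, and it has no component in the $(M+1)$-th chaos. Hence
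\[
\dist(X_c,\bH_{N,M})^2\ge e^{-2\lambda_1T}\max\Big\{\frac{T^2}{2N},\ \frac{T^{M+2}}{(M+2)!}\Big\}.
\]
Accuracy $\eps$ thus requires $\log N\ge2L-\cC$ and $M\ge(2-o(1))L/\Lambda$. Since $\dim\bH_{N,M}=\binom{N+M}{M+1}$ is nondecreasing in both indices, it requires $\log\dim\bH_{N,M}\ge(4-o(1))L^2/\Lambda$.
\end{remark}

\begin{remark}
The distinction between $\ell=1$ and $\ell\ge2$ comes only from Lemma \ref{lem-chain}. A chain of $m$ links, each of length close to the diffusive scale $m^{-1/2}$, can be folded into a square with the separation \eqref{chain}, but not into an interval. We do not know the leading constant of $\log d(\eps)$ for $\ell=1$.
\end{remark}

\end{document}
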